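\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\allowdisplaybreaks
\DeclareMathOperator{\Clip}{Clip}
\newtheorem{thm}{Theorem}
\newtheorem{ass}{Assumption}
\newtheorem{defi}{Definition}
\newtheorem{lem}{Lemma}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bxi}{\boldsymbol{\xi}}

\begin{document}

\title{Differentially Private Stochastic Optimization with Heavy-tailed Data: The Minimax Rate under Directional Moments}
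\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the minimax excess risk of stochastic convex optimization under differential privacy (DP) when the gradient has a bounded $p$-th moment in every direction. With $n$ samples in dimension $d$, it is of order $\min\{1,\sqrt{d/n}+(d/(n\epsilon))^{1-1/p}\}$ for every $p>1$ and $\epsilon\leq 1$. The rate has no logarithmic factor, needs no smoothness, and is the same under pure and approximate DP. Its privacy term is smaller than the best earlier bounds by a factor $d^{1/(2p)}$ under approximate DP and by a factor $\sqrt d$ under pure DP. We give two methods. Gradient clipping uses at most $n^2$ subgradients and attains the rate under $(\epsilon,\delta)$-DP, up to a factor of at most $\sqrt{\ln(1/\delta)}$. Slope clipping, for which we have no efficient implementation, attains it under pure DP up to a constant, with the optimal dependence on the failure probability. Both analyses use convexity to reduce the error to the behavior of the samples at a single point, so no union bound over the parameter space is needed.
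\end{abstract}

\section{Introduction}

An algorithm that satisfies differential privacy (DP) \cite{dmns} has to limit the influence of each sample. When gradients are heavy-tailed, this creates a bias, whose size depends on how the tails are measured. Zhao et al.\ \cite{zhao} studied stochastic convex optimization under a standard condition from robust statistics: every one-dimensional projection of the gradient has a bounded $p$-th moment. For smooth objectives and $p\geq2$, their main theorem bounds the excess risk under $(\epsilon,\delta)$-DP by
\begin{equation}
O\left(\sqrt{\frac dn}+\sqrt d\left(\frac{\sqrt d}{n\epsilon}\right)^{1-\frac1p}\ln\frac1\delta\,\ln(nd)\right).
\label{eq:old}
\end{equation}
If the Lipschitz constant of the loss has $L^p$ norm $O(\sqrt d)$, the same polynomial order follows without smoothness from Asi, Liu and Tian \cite{alt}. Under that condition, the recent work of Lowy \cite{lowypure} gives a privacy term $\sqrt d\,(d/(n\epsilon))^{1-1/p}$ for pure DP.

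In \cite{zhao}, the bound \eqref{eq:old} is described as optimal because it matches a lower bound of Kamath, Liu and Zhang \cite{klz}. However, \cite{klz} constrains only the moments of the coordinates, which allows a larger class of distributions. With moments bounded in all directions, the privacy cost of mean estimation is known to be only $(d/(n\epsilon))^{1-1/p}$, up to logarithmic factors \cite{ksu,narayanan}. This raises the question of whether convex optimization is harder than mean estimation. The difficulty is that an optimizer evaluates gradients at points that depend on the data, while the moment condition concerns fixed points.

We show that it is not harder. For every $p>1$, $\epsilon\leq1$ and $0\leq\delta\leq\epsilon/\sqrt d$, the minimax excess risk is
\begin{equation}
\Theta\left(\min\left\{1,\ \sqrt{\frac dn}+\left(\frac{d}{n\epsilon}\right)^{1-\frac1p}\right\}\right),
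\label{eq:new}
\end{equation}
where only the constant in the lower bound depends on $p$. In particular, \eqref{eq:old} is not optimal under the assumption of \cite{zhao}. For $p=2$, the number of samples needed for excess risk $\alpha$ is $\Theta(d/(\epsilon\alpha^2))$. The earlier bounds require $d^{3/2}/(\epsilon\alpha^2)$ samples under approximate DP and $d^2/(\epsilon\alpha^2)$ under pure DP.

We present two methods. Each one estimates the minimizer $\bv$ of a regularized population risk, and a known localization scheme turns this estimate into a risk bound.

\emph{1) Gradient clipping.} This is noisy gradient descent with clipped subgradients. What changes is the clipping radius and the analysis. We do not bound the norm of the clipping bias at an iterate $\bw$. We bound only its component along $\bw-\bv$, and only from below. By convexity, this component is controlled by a projection of the subgradient at $\bv$, to which the directional moment condition applies. The method runs in polynomial time and attains \eqref{eq:new} with $\epsilon$ replaced by $\epsilon/\sqrt{\ln(1/\delta)}$ (Theorem \ref{thm:riskgrad}).

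\emph{2) Slope clipping.} This method clips the scalar slope of each loss along each chord of the domain, and scores a point by its steepest clipped descent. After a Lipschitz regularization, the score is uniformly close to a cone with vertex $\bv$. The exponential mechanism then attains \eqref{eq:new} under pure DP. With probability $1-\beta$, the same bound holds with $d+\ln(1/\beta)$ in place of $d$, which is also optimal (Theorem \ref{thm:main}, our main result). This is a statistical result: we do not know how to compute the score in polynomial time.

\begin{table}[t]
\centering
\small
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{c|c|c|c|c}
\hline
Source & Privacy & Privacy term of the risk & Extra condition & Efficient\\
\hline
\cite{zhao} & $(\epsilon,\delta)$ & $\tilde O\big(d^{\frac1{2p}}(\frac d{n\epsilon})^{1-\frac1p}\big)$ & smoothness & --\\
\cite{alt} & $(\epsilon,\delta)$ & $\tilde O\big(d^{\frac1{2p}}(\frac d{n\epsilon})^{1-\frac1p}\big)$ & $(*)$ & yes\\
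\cite{lowypure} & $\epsilon$ & $O\big(\sqrt d\,(\frac d{n\epsilon})^{1-\frac1p}\big)$ & $(*)$ & yes\\
\textbf{Gradient clipping} & $(\epsilon,\delta)$ & $O\big((\frac{d\sqrt{\ln(1/\delta)}}{n\epsilon})^{1-\frac1p}\big)$ & $\delta\leq1/n$ & yes\\
\textbf{Slope clipping} & $\epsilon$ & $O\big((\frac d{n\epsilon})^{1-\frac1p}\big)$ & none & --\\
\hline
Lower bound & $(\epsilon,\delta)$ & $\Omega\big((\frac d{n\epsilon})^{1-\frac1p}\big)$ & $\delta\leq\epsilon/\sqrt d$ & \\
\hline
\end{tabular}
\caption{Risk bounds for unit diameter, unit directional $p$-th moments and $n\epsilon\geq d$. Every row also has a term $\sqrt{d/n}$. The first three rows need $p\geq2$. Condition $(*)$ is $(\E\sup_{\bw}\norm{\nabla l(\bw,\bZ)}^p)^{1/p}=O(\sqrt d)$. A dash means that polynomial running time is not claimed.}
\label{tab}
\end{table}

Table \ref{tab} compares these bounds with earlier ones. Our theorems also apply to the model of \cite{alt,lowypure}, in which moments of the Lipschitz constant are given. There, Theorem \ref{thm:main} replaces the product $d\ln(1/\beta)$ in the upper bound of \cite{lowypure} by the sum $d+\ln(1/\beta)$ that appears in the lower bound of that paper, although without its running time guarantee.

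\section{Related Work}

\textbf{DP optimization.} Optimal rates for Lipschitz losses were obtained in \cite{bftt,fkt}. Heavy-tailed gradients were studied under coordinate-wise moments in \cite{wxdx,klz}, under directional moments in \cite{zhao}, and under moments of the Lipschitz constant in \cite{lr,alt,lowypure,lowyuser}. The last group of results is nearly optimal for its own model, but a moment of the norm cannot express that large gradients point in many different directions.

We borrow three ideas from the optimization literature. The outer loop is the population-level localization of \cite{alt}, which builds on \cite{fkt}. The fact that privacy implies generalization \cite{dfhprr} was used by Lowy \cite{lowyuser} to control the squared clipping bias of adaptive iterates, and Lemma \ref{lem:transfer} is a form of that argument. Bounding each loss from below by its linearization at the population minimizer is a main step in the analysis of non-private empirical risk minimization by Carmon, Livni and Yehudayoff \cite{cly}.

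\textbf{Mean estimation under directional moments.} Kamath, Singhal and Ullman \cite{ksu} obtained the rate \eqref{eq:new} for private mean estimation up to logarithmic factors; see also \cite{hkm,agarwal,lowyuser}. Bounding the clipping bias one direction at a time comes from this line of work. Lower bounds appear in \cite{bd,ksu} for pure DP and in \cite{narayanan} for approximate DP. Non-private estimators that truncate each projection separately were developed in \cite{cg,lm}, and \cite{lko} combines one-dimensional robust statistics with the exponential mechanism \cite{mt}. For linear losses, slope clipping is an estimator of this kind.

The steps that take us from mean estimation to arbitrary convex losses are the one-sided bound in Lemma \ref{lem:onesided} and the score analyzed in Lemma \ref{lem:cone}. To our knowledge, these and the resulting risk bounds are new.

\section{Preliminaries}

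Norms without a subscript are Euclidean, and $\norm{Y}_{L^2}=(\E\norm Y^2)^{1/2}$. The symbols $\lesssim$, $\gtrsim$ and $C$ stand for absolute constants only. Two datasets in $\mathcal Z^n$ are neighbors if they differ in one entry.

\begin{defi}
(DP \cite{dmns}) An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Prob(\mathcal A(D)\in E)\leq e^\epsilon\Prob(\mathcal A(D')\in E)+\delta$ for all neighbors $D,D'$ and all events $E$. The case $\delta=0$ is called pure DP, or $\epsilon$-DP.
\end{defi}

\begin{defi}
(Concentrated DP \cite{bs}) An algorithm $\mathcal A$ is $\rho$-CDP if $D_\alpha(\mathcal A(D)\|\mathcal A(D'))\leq\rho\alpha$ for all neighbors $D,D'$ and all $\alpha>1$. Here $D_\alpha(P\|P')=\frac1{\alpha-1}\ln\E_{P'}[(dP/dP')^\alpha]$.
\end{defi}

\begin{lem}\label{lem:cdp}
(\cite{bs}) (1) Adding $\mathcal N(0,\frac{b^2}{2\rho}\mathbf I)$ to a statistic of $\ell_2$ sensitivity $b$ is $\rho$-CDP.

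(2) CDP is preserved by post-processing, and its parameters add under adaptive composition.

(3) If $\mathcal A$ is $\rho$-CDP and $D,D'$ differ in $k$ entries, then $D_\alpha(\mathcal A(D)\|\mathcal A(D'))\leq k^2\rho\alpha$.

(4) $\rho$-CDP implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP for all $\delta\in(0,1)$.
\end{lem}

We observe i.i.d.\ samples $\bZ_1,\ldots,\bZ_n$ and wish to minimize $F(\bw)=\E[l(\bw,\bZ)]$ over $\W\subset\mathbb R^d$. Let $\bw^*$ be a minimizer, and let $\Pi_\W$ be the projection onto $\W$.

\begin{ass}\label{ass}
For known constants $L,M>0$ and $p>1$:

(a) $\W$ is compact and convex, and its diameter lies in $(0,L]$.

(b) For every $\bz$, $l(\cdot,\bz)$ is convex and continuous on $\W$, and $\nabla l(\bw,\bz)$ is a jointly measurable choice of subgradient. For every $\bw$, $l(\bw,\bZ)$ is integrable.

(c) For every $\bw\in\W$ and every unit vector $\bu$,
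\begin{equation}
\E\left[|\ip{\bu}{\nabla l(\bw,\bZ)}|^p\right]\leq M^p.
\label{eq:moment}
\end{equation}
\end{ass}

This is the assumption of \cite{zhao} without smoothness and without the restriction $p\geq2$. Since $\E[\nabla l(\bw,\bZ)]$ is a subgradient of $F$ of norm at most $M$, the function $F$ is $M$-Lipschitz.

To cover other tail models at the same time, let $G_p$ and $G_2$ be known constants such that, for every $\bw\in\W$,
\begin{equation}
\E\norm{\nabla l(\bw,\bZ)}^p\leq G_p^p,\qquad\text{and, if }p\geq2,\quad\E\norm{\nabla l(\bw,\bZ)}^2\leq G_2^2.
\label{eq:normmoment}
\end{equation}
This is not an extra assumption, because $G_2=G_p=\sqrt{2d}M$ is always valid (Lemma \ref{lem:norm}). After decreasing the constants if necessary, we have $M\leq G_p\leq\sqrt{2d}M$ and $G_2\leq G_p$. Put $M_2=\min\{M,G_2\}$. \emph{For $p<2$, we set $G_2=M_2=0$ in all bounds below.}

Define
\begin{equation}
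r(k)=\min\left\{1,\ \sqrt{\frac kn}+\left(\frac k{n\epsilon}\right)^{1-\frac1p}\right\}.
\end{equation}
We begin with the lower bound. It uses linear losses, so it also holds under any smoothness condition.

\begin{thm}\label{thm:lower}
Let $\W$ be the ball of diameter $L$ around the origin, and let $l(\bw,\bz)=-\ip\bw\bz$. Let $\hat\bw\in\W$ be the output of an $(\epsilon,\delta)$-DP algorithm with $\epsilon\leq1$ and $\delta\leq\epsilon/\sqrt d$. For some distribution satisfying \eqref{eq:moment},
\begin{equation}
\E[F(\hat\bw)]-F(\bw^*)\gtrsim p^{-1/2}LM\,r(d).
\end{equation}
If $\delta=0$ and $0<\beta\leq1/200$, then for some such distribution, $F(\hat\bw)-F(\bw^*)\gtrsim p^{-1/2}LM\,r(d+\ln(1/\beta))$ with probability greater than $\beta$.
\end{thm}

The technique is known. It combines Gaussian fingerprinting \cite{klsu} with rare large samples \cite{bd}, as in \cite{narayanan,lowyuser}. Appendix \ref{app:lower} gives a direct proof, since we need a version for optimization that loses no logarithm.

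We now describe the framework for the upper bounds. For $\bc\in\W$ and $\lambda>0$, define the proximal point
\begin{equation}
\bv=\bv(\bc,\lambda)=\arg\min_{\bw\in\W}\{F(\bw)+h(\bw)\},\qquad h(\bw)=\frac\lambda2\norm{\bw-\bc}^2.
\end{equation}
A \emph{solver} takes $\bc$, $\lambda$ and a batch of samples, and returns an estimate of $\bv$ in $\W$. Algorithm \ref{alg:loc} calls a solver on disjoint batches with increasing regularization.

\begin{algorithm}[t]
\caption{Stochastic optimization by localization}\label{alg:loc}
\textbf{Input:} $n\geq2$ samples and a solver\\
\textbf{Parameter:} Initial point $\bw_0\in\W$, accuracy level $a$
\begin{algorithmic}[1]
\FOR{$j=1,\ldots,J=\lfloor\log_2n\rfloor$}
\STATE Take $n_j=\lfloor n/2^j\rfloor$ unused samples, and let $\lambda_j=32^ja/L$;
\STATE Run the solver on them with $\bc=\bw_{j-1}$ and $\lambda=\lambda_j$, and call its output $\bw_j$;
\ENDFOR
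\RETURN $\hat\bw=\bw_J$
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{lem:loc}
(Adapted from \cite{fkt,alt}) If every call to the solver is $\epsilon$-DP, or every call is $\rho$-CDP, then so is Algorithm \ref{alg:loc}. Let $a\geq M/n$, $K\geq1$ and $\bv_j=\bv(\bw_{j-1},\lambda_j)$. On the event that
\begin{equation}
\lambda_j\norm{\bw_j-\bv_j}\leq K4^ja\qquad\text{for }j=1,\ldots,J,
\label{eq:stage}
\end{equation}
we have $F(\hat\bw)-F(\bw^*)\leq34K^2La$. If \eqref{eq:stage} holds with $\norm{\cdot}_{L^2}$ in place of $\norm\cdot$, then the same bound holds in expectation.
\end{lem}

The proof is in Appendix \ref{app:loc}. It remains to estimate $\bv$ for fixed $\bc$ and $\lambda$. Write $\bu(\bw)=(\bw-\bv)/\norm{\bw-\bv}$, with $\bu(\bv)=0$. Both solvers are analyzed through the following lemma.

\begin{lem}\label{lem:ref}
There is a measurable map $\bX:\mathcal Z\to\mathbb R^d$ such that $\bX(\bZ)$ obeys the moment bounds \eqref{eq:moment} and \eqref{eq:normmoment}, and the following hold. For almost every $\bz$ and all $\bw\in\W\setminus\{\bv\}$,
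\begin{equation}
\ip{\nabla l(\bw,\bz)}{\bu(\bw)}\geq\frac{l(\bw,\bz)-l(\bv,\bz)}{\norm{\bw-\bv}}\geq\ip{\bX(\bz)}{\bu(\bw)}.
\label{eq:mono}
\end{equation}
Moreover, $\mu=\E[\bX(\bZ)]$ satisfies
\begin{equation}
\ip{\mu+\lambda(\bv-\bc)}{\bw-\bv}\geq0\qquad\text{for all }\bw\in\W.
\label{eq:foc}
\end{equation}
\end{lem}

For differentiable losses, one can take $\bX(\bz)$ to be the gradient at $\bv$. The general case is a form of the classical interchange of subdifferential and expectation, and is proved in Appendix \ref{app:ref}. The map $\bX$ appears only in the analysis. It does not depend on the batch, so the vectors $\bX(\bZ_i)$ are i.i.d.

\section{Gradient Clipping Method}

This section gives the efficient method. We first bound its error as a solver, with $n$ denoting the batch size, and then derive the excess risk.

\subsection{Proximal Point Estimation}

Let $\Clip(\bx,R)=\min\{1,R/\norm\bx\}\bx$, and set
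\begin{equation}
q=\frac{G_p\sqrt d}{Mn\sqrt\rho},\qquad R=G_pq^{-\frac1p},\qquad a_\rho(n)=\frac{G_2}{\sqrt n}+Mq^{1-\frac1p}.
\label{eq:param}
\end{equation}
By Markov's inequality, a subgradient at a fixed point has norm above $R$ with probability at most $q$. The solver is Algorithm \ref{alg:grad}, with the step sizes of \cite{lsb}.

\begin{algorithm}[t]
\caption{Gradient clipping method for proximal point estimation}\label{alg:grad}
\textbf{Input:} $\bZ_1,\ldots,\bZ_n$, center $\bc$, regularization $\lambda$, privacy level $\rho$\\
\textbf{Parameter:} $R$ from \eqref{eq:param}, $\sigma^2=2R^2/(\rho n)$, $\eta_t=2/(\lambda(t+1))$
\begin{algorithmic}[1]
\STATE $\bx_1=\bc$;
\FOR{$t=1,\ldots,n$}
\STATE $\mathbf g_t=\frac1n\sum_{i=1}^n\Clip(\nabla l(\bx_t,\bZ_i),R)$;
\STATE $\by_t=\mathbf g_t+\bxi_t$, with fresh noise $\bxi_t\sim\mathcal N(0,\sigma^2\mathbf I)$;
\STATE $\bx_{t+1}=\Pi_\W\big(\bx_t-\eta_t(\by_t+\lambda(\bx_t-\bc))\big)$;
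\ENDFOR
\RETURN $\hat\bv=\bx_{n+1}$
\end{algorithmic}
\end{algorithm}

Each $\mathbf g_t$ has sensitivity $2R/n$, so each step is $(\rho/n)$-CDP. By Lemma \ref{lem:cdp}, the whole trajectory is $\rho$-CDP.

The next lemma bounds the effect of clipping in the direction that matters for convergence. Define $\bX'(\bz)=\bX(\bz)\mathbf 1(\norm{\bX(\bz)}\leq R)$ and
\begin{equation}
\phi(\bw,\bz)=\min\{R,|\ip{\bX(\bz)}{\bu(\bw)}|\}\cdot\mathbf 1\big(\max\{\norm{\bX(\bz)},\norm{\nabla l(\bw,\bz)}\}>R\big).
\end{equation}

\begin{lem}\label{lem:onesided}
For almost every $\bz$ and all $\bw\in\W$,
\begin{equation}
\ip{\Clip(\nabla l(\bw,\bz),R)}{\bu(\bw)}\geq\ip{\bX'(\bz)}{\bu(\bw)}-\phi(\bw,\bz).
\label{eq:onesided}
\end{equation}
For each fixed $\bw$, $\E[\phi(\bw,\bZ)]\leq2Mq^{1-1/p}$.
\end{lem}
\begin{proof}
Write $\Clip(\nabla l(\bw,\bz),R)=\omega\nabla l(\bw,\bz)$ with $\omega\in(0,1]$, and let $x=\ip{\bX(\bz)}{\bu(\bw)}$. By \eqref{eq:mono}, the left side of \eqref{eq:onesided} is at least $\omega x$. It is also at least $-R$.

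If $\norm{\bX(\bz)}>R$, these two bounds give $-\min\{R,|x|\}$, which is the right side of \eqref{eq:onesided}. If $\norm{\bX(\bz)}\leq R$, then $\omega x\geq x-|x|\mathbf 1(\omega<1)$, which is again the right side.

The event in the definition of $\phi$ has probability at most $2q$. H\"older's inequality and \eqref{eq:moment} give $\E[\phi(\bw,\bZ)]\leq M(2q)^{1-1/p}$.
\end{proof}

The usual bound through the norm of the gradient has $G_p$ where Lemma \ref{lem:onesided} has $M$. This is the source of the improvement. To use the lemma at the iterates, which depend on the data, we rely on their privacy.

\begin{lem}\label{lem:transfer}
Let $\bx\in\W$ be the output of a $\rho$-CDP algorithm on $n$ i.i.d.\ samples, with $\rho\ln n\leq1$. Let $f:\W\times\mathcal Z\to[0,R]$ be measurable, with $\E[f(\bw,\bZ)]\leq b$ for every $\bw$. Then
\begin{equation}
\norm{\frac1n\sum_{i=1}^nf(\bx,\bZ_i)}_{L^2}\leq21\max\left\{b,\frac Rn\right\}.
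\end{equation}
\end{lem}

The two lemmas lead to the following error bound.

\begin{thm}\label{thm:proxgrad}
Under Assumption \ref{ass}, if $\rho\leq1$ and $\rho\ln n\leq1$, then Algorithm \ref{alg:grad} satisfies $\lambda\norm{\hat\bv-\bv}_{L^2}\lesssim a_\rho(n)$.
\end{thm}

Lemma \ref{lem:transfer} and Theorem \ref{thm:proxgrad} are proved in Appendices \ref{app:transfer} and \ref{app:proxgrad}.

\subsection{Optimization}

\begin{thm}\label{thm:riskgrad}
Let Assumption \ref{ass} hold, $n\geq2$ and $\rho\leq\min\{1,1/\ln n\}$. Run Algorithm \ref{alg:loc} with $a=a_\rho(n)$ and with Algorithm \ref{alg:grad} as the solver. The procedure is $\rho$-CDP, uses at most $n^2$ subgradients and $n$ projections, and satisfies
\begin{equation}
\E[F(\hat\bw)]-F(\bw^*)\lesssim L\left[\frac{G_2}{\sqrt n}+M^{\frac1p}\left(\frac{G_p\sqrt d}{n\sqrt\rho}\right)^{1-\frac1p}\right].
\label{eq:general}
\end{equation}
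In particular, for $\epsilon\leq1$ and $0<\delta\leq1/n$, the choice $\rho=\epsilon^2/(1+2\sqrt{\ln(1/\delta)})^2$ gives $(\epsilon,\delta)$-DP and
\begin{equation}
\E[F(\hat\bw)]-F(\bw^*)\lesssim LM\left[\sqrt{\frac dn}+\left(\frac{d\sqrt{\ln(1/\delta)}}{n\epsilon}\right)^{1-\frac1p}\right].
\label{eq:riskgrad}
\end{equation}
\end{thm}
\begin{proof}
Since $q\geq1/n$, we have $a\geq M/n$. Since $n_j\geq n/2^{j+1}$, we have $a_\rho(n_j)\leq2^{j+1}a\leq4^ja$. Batch $j$ is independent of $\bw_{j-1}$, so Theorem \ref{thm:proxgrad} applies conditionally on $\bw_{j-1}$. It gives the $L^2$ form of \eqref{eq:stage} with an absolute constant $K$. Lemma \ref{lem:loc} then gives \eqref{eq:general} and the CDP guarantee. The costs are $\sum_jn_j^2\leq n^2$ subgradients and $\sum_jn_j\leq n$ projections.

The stated choice of $\rho$ is at most $\min\{1,1/\ln n\}$, and $\rho+2\sqrt{\rho\ln(1/\delta)}\leq\epsilon$. Lemma \ref{lem:cdp}(4) gives $(\epsilon,\delta)$-DP, and \eqref{eq:riskgrad} follows from $G_2\leq G_p\leq\sqrt{2d}M$.
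\end{proof}

If nothing is known about individual directions, we can take $M=G_p$. Then \eqref{eq:general} is the rate of \cite{alt}, obtained from moments at each fixed $\bw$ instead of moments of the supremum over $\bw$. For the coordinate-wise class of \cite{klz} with $p\geq2$, taking $M=G_p=O(\sqrt d)$ gives the polynomial order of \eqref{eq:old}. Thus that order is already achievable on the larger class.

\section{Slope Clipping Method}

The bound \eqref{eq:riskgrad} contains $\ln(1/\delta)$, says nothing about pure DP, and holds in expectation. The second method removes these three limitations.

\subsection{Intuition}

Suppose that projections of the gradient should be truncated at level $\tau$. The vector itself then has to be clipped at radius about $\sqrt d\,\tau$. Under pure DP, the noise that hides one such vector in an average has norm about $d^{3/2}\tau/(n\epsilon)$. This exceeds our target by a factor $\sqrt d$, so we clip scalars instead of vectors.

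The scalars we use are the slopes of the losses along chords of $\W$. No chord that starts at $\bv$ descends for $F+h$. From any other point $\bw$, the chord to $\bv$ descends with slope at least $\frac\lambda2\norm{\bw-\bv}$. The steepest descent from a point therefore measures how far it is from $\bv$. We need not estimate all slopes accurately. Only chords with an endpoint at $\bv$ matter, and only an inequality in one direction is needed for them. That inequality is \eqref{eq:mono}, and scalar clipping preserves it because it is monotone.

\subsection{The Estimation Algorithm}

Again $n$ denotes the batch size. For a confidence parameter $\gamma\geq1$, set
\begin{equation}
\tau=M\left(\frac{n\epsilon}{d+\gamma}\right)^{\frac1p},\qquad a_\epsilon(n,\gamma)=\frac{G_2+M_2\sqrt\gamma}{\sqrt n}+M\left(\frac{d+\gamma}{n\epsilon}\right)^{1-\frac1p}.
\label{eq:tau}
\end{equation}
The guarantee for the solver is as follows.

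\begin{thm}\label{thm:proxslope}
Algorithm \ref{alg:slope} is $\epsilon$-DP. Under Assumption \ref{ass}, if $\epsilon\leq1$, then for every real $m\geq1$,
\begin{equation}
\Prob\big(\lambda\norm{\hat\bv-\bv}>Cm\,a_\epsilon(n,\gamma)\big)\leq2e^{-m\gamma}.
\label{eq:proxslope}
\end{equation}
\end{thm}

\begin{algorithm}[t]
\caption{Slope clipping method for proximal point estimation}\label{alg:slope}
\textbf{Input:} $\bZ_1,\ldots,\bZ_n$, center $\bc$, regularization $\lambda$, privacy level $\epsilon$\\
\textbf{Parameter:} $\gamma\geq1$, $\tau$ from \eqref{eq:tau}, $\kappa=n\epsilon/(4\tau)$
\begin{algorithmic}[1]
\STATE Form the score $Q$ by \eqref{eq:slope} and \eqref{eq:score};
\STATE Draw $\bx\in\mathbb R^d$ with density proportional to $e^{-\kappa Q(\bx)}$;
\RETURN $\hat\bv=\Pi_\W(\bx)$
\end{algorithmic}
\end{algorithm}

We describe the two steps of the algorithm and prove the theorem along the way.

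\emph{1) The score (step 1).} Let $\psi(x)=\max\{-\tau,\min\{x,\tau\}\}$. For distinct $\bw,\bw'\in\W$, define the clipped slope
\begin{equation}
s(\bw,\bw')=\frac1n\sum_{i=1}^n\psi\left(\frac{l(\bw,\bZ_i)-l(\bw',\bZ_i)}{\norm{\bw-\bw'}}\right)+\frac{h(\bw)-h(\bw')}{\norm{\bw-\bw'}}.
\label{eq:slope}
\end{equation}
For $\bw\in\W$ and $\bx\in\mathbb R^d$, let\footnote{By continuity, the supremum can be restricted to a countable dense set. The infimum is then a universally measurable function of the data.}
\begin{equation}
S(\bw)=\sup_{\bw'\in\W\setminus\{\bw\}}\max\{s(\bw,\bw'),0\},\qquad Q(\bx)=\inf_{\bw\in\W}\left\{S(\bw)+\frac\lambda2\norm{\bx-\bw}\right\}.
\label{eq:score}
\end{equation}
For nonsmooth losses, $S$ can be large arbitrarily close to $\bv$. Passing to $Q$ ensures that the points with a small score have enough volume. The accuracy of $Q$ is governed by one random variable,
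\begin{equation}
\Delta=\sup_{\norm\bu=1}\left|\frac1n\sum_{i=1}^n\psi(\ip{\bX(\bZ_i)}\bu)-\ip\mu\bu\right|.
\end{equation}

\begin{lem}\label{lem:cone}
Almost surely, $\left|Q(\bx)-\frac\lambda2\norm{\bx-\bv}\right|\leq\Delta$ for all $\bx\in\mathbb R^d$.
\end{lem}
\begin{proof}
Let $\bw\in\W\setminus\{\bv\}$. We have $h(\bw)-h(\bv)=\lambda\ip{\bv-\bc}{\bw-\bv}+\frac\lambda2\norm{\bw-\bv}^2$. Since $\psi$ is nondecreasing, \eqref{eq:mono} and \eqref{eq:foc} give
\begin{equation}
s(\bw,\bv)\geq\ip{\mu+\lambda(\bv-\bc)}{\bu(\bw)}-\Delta+\frac\lambda2\norm{\bw-\bv}\geq\frac\lambda2\norm{\bw-\bv}-\Delta.
\label{eq:key}
\end{equation}
Hence $S(\bw)\geq\frac\lambda2\norm{\bw-\bv}-\Delta$. This also holds at $\bw=\bv$, because $S\geq0$. The triangle inequality now gives $Q(\bx)\geq\frac\lambda2\norm{\bx-\bv}-\Delta$.

Since $\psi$ is odd, \eqref{eq:key} also gives $s(\bv,\bw)=-s(\bw,\bv)\leq\Delta$ for every $\bw\neq\bv$. Thus $S(\bv)\leq\Delta$. Taking $\bw=\bv$ in the infimum gives $Q(\bx)\leq\frac\lambda2\norm{\bx-\bv}+\Delta$.
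\end{proof}

The variable $\Delta$ is the error of a truncated mean estimate for i.i.d.\ vectors. Appendix \ref{app:delta} bounds it by standard tools.

\begin{lem}\label{lem:delta}
For all $\tau,t>0$, with probability at least $1-e^{-t}$,
\begin{equation}
\Delta\lesssim\frac{G_2+M_2\sqrt t}{\sqrt n}+M^p\tau^{1-p}+\frac{\tau(d+t)}n.
\end{equation}
\end{lem}

\emph{2) Sampling (step 2).} For every dataset, $0\leq S\leq\tau+\lambda L$. So $Q$ is finite, Lipschitz, and at least $\frac\lambda2\operatorname{dist}(\bx,\W)$, and the density is well defined. Replacing one sample changes each $s(\bw,\bw')$ by at most $2\tau/n$. The same bound passes to $S$ and to $Q$. Both $e^{-\kappa Q(\bx)}$ and its integral therefore change by a factor of at most $e^{2\kappa\tau/n}=e^{\epsilon/2}$. This proves $\epsilon$-DP.

For accuracy, condition on the data. By Lemma \ref{lem:cone} and a change of scale,
\begin{equation}
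\E\left[e^{\kappa\lambda\norm{\bx-\bv}/4}\,\middle|\,\bZ_1,\ldots,\bZ_n\right]\leq e^{2\kappa\Delta}\frac{\int_{\mathbb R^d}e^{-\kappa\lambda\norm\by/4}d\by}{\int_{\mathbb R^d}e^{-\kappa\lambda\norm\by/2}d\by}=2^de^{2\kappa\Delta}.
\end{equation}
Projection onto $\W$ does not increase the distance to $\bv$. By Markov's inequality, with probability at least $1-e^{-t}$,
\begin{equation}
\lambda\norm{\hat\bv-\bv}\leq8\Delta+\frac{4(d+t)}\kappa=8\Delta+\frac{16\tau(d+t)}{n\epsilon}.
\label{eq:sample}
\end{equation}
Our choice of $\tau$ gives
\[
M^p\tau^{1-p}=\frac{\tau(d+\gamma)}{n\epsilon}=M\left(\frac{d+\gamma}{n\epsilon}\right)^{1-\frac1p}.
\]
Apply \eqref{eq:sample} and Lemma \ref{lem:delta} with $t=m\gamma$. Since $\epsilon\leq1$ and $m\geq1$, every term is at most a constant times $m\,a_\epsilon(n,\gamma)$. This proves Theorem \ref{thm:proxslope}.

\subsection{Application in DP Optimization}

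\begin{thm}\label{thm:main}
Let Assumption \ref{ass} hold, $n\geq2$, $\epsilon\leq1$, $0<\beta\leq1/2$ and $\gamma=\ln(2/\beta)$. Run Algorithm \ref{alg:loc} with $a=a_\epsilon(n,\gamma)$. In round $j$, use Algorithm \ref{alg:slope} with confidence parameter $\gamma+j$. The procedure is $\epsilon$-DP, and with probability at least $1-\beta$,
\begin{equation}
F(\hat\bw)-F(\bw^*)\lesssim L\left[\frac{G_2+M_2\sqrt{\ln(1/\beta)}}{\sqrt n}+M\left(\frac{d+\ln(1/\beta)}{n\epsilon}\right)^{1-\frac1p}\right].
\label{eq:mainhp}
\end{equation}
On the same event, $F(\hat\bw)-F(\bw^*)\lesssim LM\,r(d+\ln(1/\beta))$. With $\beta=1/2$, the procedure also satisfies
\begin{equation}
\E[F(\hat\bw)]-F(\bw^*)\lesssim LM\min\left\{1,\ \sqrt{\frac dn}+\left(\frac d{n\epsilon}\right)^{1-\frac1p}\right\}.
\label{eq:mainexp}
\end{equation}
\end{thm}
\begin{proof}
Privacy follows from Theorem \ref{thm:proxslope} and Lemma \ref{lem:loc}. We have $a\geq M/n$. Since $n_j\geq n/2^{j+1}$ and $\gamma+j\leq2^j\gamma$, we also have $a_\epsilon(n_j,\gamma+j)\leq2\cdot4^ja$.

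Apply \eqref{eq:proxslope} with $m=1$ in each round, conditionally on $\bw_{j-1}$. Then \eqref{eq:stage} holds with an absolute constant $K$, except with probability $\sum_{j\geq1}2e^{-\gamma-j}\leq\beta$. Lemma \ref{lem:loc} gives \eqref{eq:mainhp}.

Integrating \eqref{eq:proxslope} over $m$ gives $\lambda_j\norm{\bw_j-\bv_j}_{L^2}\lesssim4^ja$. By Lemma \ref{lem:loc}, the expected excess risk is $\lesssim La$. The remaining claims follow from $G_2\leq\sqrt{2d}M$, $M_2\leq M$, and the fact that the excess risk never exceeds $LM$.
\end{proof}

An $\epsilon$-DP algorithm is $(\epsilon,\delta)$-DP for every $\delta$, so Theorems \ref{thm:lower} and \ref{thm:main} prove \eqref{eq:new}. For fixed $p$ and pure DP, they also determine the optimal risk at every failure probability $\beta\leq1/200$. Finally, the assumptions of \cite{lowypure} imply \eqref{eq:moment} and \eqref{eq:normmoment} with $M=G_p$. In that case, \eqref{eq:mainhp} is the bound of \cite{lowypure} with $d+\ln(1/\beta)$ in place of $d\ln(1/\beta)$.

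\section{Conclusion}

Under directional moment bounds, private stochastic convex optimization has the same minimax rate as private mean estimation, namely $\sqrt{d/n}+(d/(n\epsilon))^{1-1/p}$ when this is below one. Neither smoothness nor a small positive $\delta$ changes the rate. Slope clipping attains it under pure DP, and gradient clipping attains it in polynomial time under approximate DP, up to a factor of at most $\sqrt{\ln(1/\delta)}$. We leave open whether a polynomial-time algorithm can attain it under pure DP.

\appendices

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

By scaling, let $\W$ be the unit ball. It suffices to give one hard distribution for each term of the bound.

\textbf{The construction.} Fix $q,b\in(0,1]$, and let $A=Mq^{-1/p}/(17\sqrt p)$. Draw $\theta\sim\mathcal N(0,\frac{b^2}d\mathbf I)$, $I_i\sim\mathrm{Bernoulli}(q)$ and $\bxi_i\sim\mathcal N(0,\mathbf I)$ independently, and put
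\[
\bZ_i=AI_i(\theta+\bxi_i).
\]
A standard normal variable has $L^p$ norm at most $\sqrt p$. Hence, for each fixed $\theta$ with $\norm\theta\leq16b$, every unit projection of $\bZ_i$ has $L^p$ norm at most $Aq^{1/p}(16+\sqrt p)\leq M$. Given $\theta$, the excess risk is
\begin{equation}
F(\hat\bw)-F(\bw^*)=\frac{Mbq^{1-1/p}}{17\sqrt p}\,U,\qquad U=\frac{\norm\theta-\ip{\hat\bw}\theta}b\in\left[0,\frac{2\norm\theta}b\right].
\label{eq:U}
\end{equation}
Given $(I_i,\bZ_i)_{i\leq n}$, the posterior mean of $\theta$ is $A^{-1}\sum_i\bZ_i/(d/b^2+\sum_iI_i)$. Equivalently, $(d/b^2)\theta-\sum_iI_i\bxi_i$ has conditional mean zero. The output $\hat\bw$ is conditionally independent of this vector, so
\begin{equation}
\frac d{b^2}\E\ip{\hat\bw}\theta=\sum_{i=1}^n\E[I_i\ip{\hat\bw}{\bxi_i}].
\label{eq:finger}
\end{equation}
We now give two choices of $(q,b)$ for which $\E\ip{\hat\bw}\theta\leq b/4$.

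\textbf{The sampling term.} Take $q=1$ and $b=\min\{1,\frac14\sqrt{d/n}\}$. The right side of \eqref{eq:finger} is at most $\E\norm{\sum_i\bxi_i}\leq\sqrt{nd}$. Thus $\E\ip{\hat\bw}\theta\leq b^2\sqrt{n/d}\leq b/4$.

\textbf{The privacy term.} Take $b=1$ and $q=\min\{1,d/(12n\epsilon)\}$. Let $\hat\bw'$ be the output when $\bZ_i$ is replaced by $0$. It is independent of $(I_i,\bxi_i)$. So the positive and negative parts of $\ip{\hat\bw'}{\bxi_i}$ have the same mean, which is at most $1/\sqrt{2\pi}$.

Condition on $\theta$ and on all $I_j,\bxi_j$. For any function $f$ with values in $[0,\norm{\bxi_i}]$, privacy gives
\[
e^{-\epsilon}\E f(\hat\bw')-\delta\norm{\bxi_i}\leq\E f(\hat\bw)\leq e^\epsilon\E f(\hat\bw')+\delta\norm{\bxi_i}.
\]
Apply this to the positive and negative parts of $\ip\cdot{\bxi_i}$, and average. Since $\epsilon\leq1$ and $\delta\sqrt d\leq\epsilon$,
\[
\E[I_i\ip{\hat\bw}{\bxi_i}]\leq q\left(\frac{e^\epsilon-e^{-\epsilon}}{\sqrt{2\pi}}+2\delta\sqrt d\right)\leq3q\epsilon.
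\]
By \eqref{eq:finger}, $\E\ip{\hat\bw}\theta\leq3nq\epsilon/d\leq1/4$.

\textbf{Fixing $\theta$.} We have $\E\norm\theta\geq\E\norm\theta_1/\sqrt d=b\sqrt{2/\pi}$. So $\E U\geq1/2$ in both cases. Also,
\[
\E[U\mathbf 1(\norm\theta>16b)]\leq\frac{2\E\norm\theta^2}{16b^2}=\frac18.
\]
Therefore some fixed $\theta$ with $\norm\theta\leq16b$ has $\E[U\mid\theta]\geq3/8$. By \eqref{eq:U}, the two choices of $(q,b)$ prove the bound in expectation. For this $\theta$ we have $U\leq32$, and hence $\Prob(U\geq1/8\mid\theta)\geq1/128>\beta$. This gives the terms involving $d$ in the second claim.

\textbf{The confidence terms.} Let $\delta=0$ and $t=\ln(1/\beta)$. We use two pairs of distributions with means $\pm m\mathbf e_1$. If $\pm\ip{\hat\bw}{\mathbf e_1}\leq0$, which we call a sign error, the excess risk is at least $m$.

First let $\bZ_i=\pm Mq^{-1/p}I_i\mathbf e_1$ with $q=\min\{1,t/(2n\epsilon)\}$, so that $m=Mq^{1-1/p}$. On the all-zero dataset, one of the two sign errors has probability at least $1/2$. By group privacy and Jensen's inequality, its probability under the corresponding distribution is at least
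\[
\tfrac12\E\, e^{-\epsilon\sum_iI_i}\geq\tfrac12e^{-\epsilon nq}\geq\tfrac12\sqrt\beta>\beta.
\]

Next let $\bZ_i\in\{M\mathbf e_1,-M\mathbf e_1\}$ have mean $\pm Mb\,\mathbf e_1$, with $b=\min\{1/2,\sqrt{t/(8n)}\}$. The KL divergence between the two laws of the dataset is $nb\ln\frac{1+b}{1-b}\leq4nb^2\leq t/2$. The Bretagnolle--Huber inequality \cite{tsybakov} states that $P(E)+P'(E^c)\geq\frac12e^{-\mathrm{KL}(P\|P')}$ for every event $E$. So one of the two distributions has a sign error with probability at least $\sqrt\beta/4>\beta$.

Both pairs satisfy \eqref{eq:moment}. The largest of the four lower bounds is $\gtrsim p^{-1/2}M\,r(d+t)$, which completes the proof.

\section{Proof of Lemma \ref{lem:loc}}\label{app:loc}

Each sample belongs to at most one batch, say batch $j$. For neighboring datasets, the likelihood ratio of $(\bw_1,\ldots,\bw_J)$ equals that of $\bw_j$ given $\bw_{j-1}$. Both privacy claims follow.

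Put $\bv_0=\bw^*$. The definition of $\bv_j$ gives $F(\bv_j)\leq F(\bv_{j-1})+\frac{\lambda_j}2\norm{\bv_{j-1}-\bw_{j-1}}^2$. Sum over $j$ and use that $F$ is $M$-Lipschitz:
\begin{equation}
F(\bw_J)-F(\bw^*)\leq\frac{\lambda_1L^2}2+\sum_{j=1}^{J-1}\frac{\lambda_{j+1}}2\norm{\bw_j-\bv_j}^2+M\norm{\bw_J-\bv_J}.
\label{eq:telescope}
\end{equation}
Condition \eqref{eq:stage} says that $\norm{\bw_j-\bv_j}\leq KL8^{-j}$. The right side of \eqref{eq:telescope} is then at most
\[
16La+16K^2La\sum_{j\geq1}2^{-j}+KML8^{-J}\leq34K^2La,
\]
because $M8^{-J}\leq2M/n\leq2a$. For the $L^2$ version, take expectations in \eqref{eq:telescope} first.

\section{Proof of Lemma \ref{lem:ref}}\label{app:ref}

The first inequality in \eqref{eq:mono} is the subgradient inequality at $\bw$. We construct $\bX$ for the other claims.

Work in the space $L^p$ of $\mathbb R^d$-valued functions of $\bZ$, which is reflexive because $1<p<\infty$. Let $\mathcal C_0$ be the set of its elements that obey the bounds \eqref{eq:moment} and \eqref{eq:normmoment}. Let $\mathcal C$ consist of those $\bX\in\mathcal C_0$ such that, for every $\by\in\W$,
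\begin{equation}
\ip{\bX(\bZ)}{\by-\bv}\leq l(\by,\bZ)-l(\bv,\bZ)\quad\text{almost surely}.
\label{eq:subgrad}
\end{equation}
Both sets are convex, bounded and closed in norm, so they are weakly compact. By continuity in $\by$ and separability of $\W$, the null set in \eqref{eq:subgrad} can be chosen independently of $\by$. Thus every $\bX\in\mathcal C$ satisfies \eqref{eq:mono}.

Fix $\bw\in\W$. For $k\geq1$, let $\bx_k=\bv+(\bw-\bv)/k$ and $\bX_k=\nabla l(\bx_k,\cdot)\in\mathcal C_0$. The vector $\E\bX_k+\lambda(\bx_k-\bc)$ is a subgradient of $F+h$ at $\bx_k$, and $\bv$ minimizes $F+h$. Therefore
\begin{equation}
\ip{\E\bX_k+\lambda(\bx_k-\bc)}{\bw-\bv}\geq0.
\label{eq:approxfoc}
\end{equation}
Adding the subgradient inequalities at $\bx_k$ and at $\bv$ gives, for every $\by\in\W$,
\begin{equation}
\ip{\bX_k}{\by-\bv}+\frac1k\ip{\nabla l(\bv,\cdot)-\bX_k}{\bw-\bv}\leq l(\by,\cdot)-l(\bv,\cdot).
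\label{eq:approxsub}
\end{equation}
A subsequence of $\bX_k$ converges weakly to some $\bX_\infty\in\mathcal C_0$. The second term in \eqref{eq:approxsub} tends to zero in $L^p$. An almost sure upper bound defines a closed convex set, so it is preserved by weak limits. Hence $\bX_\infty\in\mathcal C$. By \eqref{eq:approxfoc}, $\ip{\E\bX_\infty+\lambda(\bv-\bc)}{\bw-\bv}\geq0$.

The set $\mathcal M=\{\E\bX:\bX\in\mathcal C\}\subset\mathbb R^d$ is nonempty, compact and convex. We have shown that
\[
\min_{\bw\in\W}\max_{\mu\in\mathcal M}\ip{\mu+\lambda(\bv-\bc)}{\bw-\bv}\geq0.
\]
The function is affine in each variable, so the minimax theorem allows us to exchange the minimum and the maximum. This gives a single $\bX\in\mathcal C$ that satisfies \eqref{eq:foc}.

\section{Proof of Lemma \ref{lem:transfer}}\label{app:transfer}

Rescale so that $R=1$, and let $m=\max\{b,1/n\}$. The claim is trivial for $n=1$, so let $n\geq2$ and $\alpha=1+\ln n$.

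Fix a set $I$ of $k\in\{1,2\}$ indices. Let $\bx'$ be the output after the samples indexed by $I$ are replaced with independent copies. Put
\[
Y=\prod_{i\in I}f(\bx,\bZ_i),\qquad Y'=\prod_{i\in I}f(\bx',\bZ_i).
\]
Since $\bx'$ is independent of $(\bZ_i)_{i\in I}$, we have $\E Y'\leq m^k$. Let $\E_0$ denote expectation conditional on both datasets. H\"older's inequality, Lemma \ref{lem:cdp}(3) and $0\leq Y'\leq1$ give
\[
\E_0Y\leq e^{k^2\rho(\alpha-1)}\left(\E_0\left[(Y')^{\frac\alpha{\alpha-1}}\right]\right)^{1-\frac1\alpha}\leq e^{k^2}(\E_0Y')^{1-\frac1\alpha}.
\]
By Jensen's inequality and $m^{-1/\alpha}\leq n^{1/\alpha}\leq e$, it follows that $\E Y\leq e^{k^2+k}m^k$. Expand the square, and use $f^2\leq f$ for the diagonal terms:
\[
\E\left(\frac1n\sum_{i=1}^nf(\bx,\bZ_i)\right)^2\leq\frac{e^2m}n+e^6m^2\leq(21m)^2.
\]

\section{Proof of Theorem \ref{thm:proxgrad}}\label{app:proxgrad}

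Write $a=a_\rho(n)$. Let $\Gamma=G_2$ if $p\geq2$, and $\Gamma=R\sqrt q$ if $p<2$. If $\mathbf Y$ is $\bX(\bZ)$, or $\nabla l(\bw,\bZ)$ for a fixed $\bw$, then $\E[\min\{\norm{\mathbf Y},R\}^2]\leq\Gamma^2$. For $p<2$, this holds because $R^{2-p}G_p^p=R^2q$. The parameters satisfy
\begin{equation}
\frac Rn\leq\frac{R\sqrt d}{n\sqrt\rho}=Mq^{1-\frac1p}\leq a,\qquad\frac\Gamma{\sqrt n}\leq2a.
\label{eq:scales}
\end{equation}
The last bound is immediate for $p\geq2$. For $p<2$, it follows from
\[
\frac{\Gamma^2/n}{(Mq^{1-1/p})^2}=\frac{G_p^2}{M^2nq}=\frac{G_p\sqrt\rho}{M\sqrt d}\leq\sqrt2.
\]

\textbf{Bound on the bias.} Define
\[
B_t=\norm{\frac1n\sum_{i=1}^n\bX'(\bZ_i)-\mu}+\frac1n\sum_{i=1}^n\phi(\bx_t,\bZ_i).
\]
Averaging \eqref{eq:onesided} over the samples gives $\ip{\mathbf g_t-\mu}{\bx_t-\bv}\geq-B_t\norm{\bx_t-\bv}$. Together with \eqref{eq:foc}, this yields
\begin{align}
\ip{\mathbf g_t+\lambda(\bx_t-\bc)}{\bx_t-\bv}&\geq\lambda\norm{\bx_t-\bv}^2-B_t\norm{\bx_t-\bv}\nonumber\\
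&\geq\frac\lambda2\norm{\bx_t-\bv}^2-\frac{B_t^2}{2\lambda}.
\label{eq:drift}
\end{align}
By H\"older's inequality,
\[
\norm{\E\bX'-\mu}\leq\sup_{\norm\bu=1}\E\big[|\ip\bX\bu|\mathbf 1(\norm\bX>R)\big]\leq Mq^{1-\frac1p}\leq a.
\]
The average of the vectors $\bX'(\bZ_i)$ is within $\Gamma/\sqrt n$ of its mean in $L^2$. The iterate $\bx_t$ is $\rho$-CDP, so Lemma \ref{lem:transfer} applies to $\phi$, with $b=2a$ by Lemma \ref{lem:onesided}. Using \eqref{eq:scales},
\begin{equation}
\norm{B_t}_{L^2}\leq a+2a+42a=45a.
\label{eq:B}
\end{equation}

\textbf{Bound on the step.} Apply Lemma \ref{lem:transfer} to $f(\bw,\bz)=\min\{\norm{\nabla l(\bw,\bz)},R\}$, with $b=\Gamma$. By \eqref{eq:scales},
\[
\norm{\by_t}_{L^2}\leq V:=21\max\{\Gamma,R/n\}+\sigma\sqrt d\leq44a\sqrt n.
\]
Since $\bc\in\W$ and $\eta_t\lambda\leq1$,
\[
\lambda\norm{\bx_{t+1}-\bc}\leq(1-\eta_t\lambda)\lambda\norm{\bx_t-\bc}+\eta_t\lambda\norm{\by_t}.
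\]
By induction, $\lambda\norm{\bx_t-\bc}_{L^2}\leq V$ for all $t$. Hence $\E\norm{\by_t+\lambda(\bx_t-\bc)}^2\leq4V^2$.

\textbf{The recursion.} Let $e_t=\lambda^2\E\norm{\bx_t-\bv}^2$. The noise $\bxi_t$ is centered and independent of $\bx_t$, and the projection is nonexpansive. So \eqref{eq:drift} and \eqref{eq:B} give
\[
e_{t+1}\leq\frac{t-1}{t+1}e_t+\frac{2(45a)^2}{t+1}+\frac{16V^2}{(t+1)^2}.
\]
Multiply by $t(t+1)$ and sum over $t=1,\ldots,n$. The sum telescopes, and
\[
e_{n+1}\leq(45a)^2+\frac{16V^2}{n+1}\lesssim a^2.
\]

\section{Proof of Lemma \ref{lem:delta}}\label{app:delta}

Write $\bX_i=\bX(\bZ_i)$. For a unit vector $\bu$,
\[
|\E\psi(\ip\bX\bu)-\ip\mu\bu|\leq\E\big[|\ip\bX\bu|\mathbf 1(|\ip\bX\bu|>\tau)\big]\leq M^p\tau^{1-p}.
\]
Hence $\Delta\leq\Delta_0+M^p\tau^{1-p}$, where
\[
\Delta_0=\sup_{\norm\bu=1}\left|\frac1n\sum_{i=1}^n\psi(\ip{\bX_i}\bu)-\E\psi(\ip\bX\bu)\right|.
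\]
By continuity, the supremum can be taken over a countable set. We have $\E[\psi(\ip\bX\bu)^2]\leq\nu$, with $\nu=M_2^2$ if $p\geq2$ and $\nu=M^p\tau^{2-p}$ if $p<2$. Lemma \ref{lem:bousquet} with $b=2\tau$ shows that, with probability at least $1-e^{-t}$,
\begin{equation}
\Delta_0\leq2\E\Delta_0+\sqrt{\frac{2\nu t}n}+\frac{3\tau t}n.
\label{eq:delta0}
\end{equation}

\textbf{The case $p\geq2$.} Lemma \ref{lem:contraction} gives $\E\Delta_0\leq4G_2/\sqrt n$, and the claim follows.

\textbf{The case $p<2$.} Let $\tilde\bX=\bX\mathbf 1(\norm\bX\leq\sqrt{2d}\,\tau)$. By Lemma \ref{lem:norm},
\[
\Prob(\tilde\bX\neq\bX)\leq(M/\tau)^p,\qquad\E\|\tilde\bX\|^2\leq(\sqrt{2d}\,\tau)^{2-p}(\sqrt{2d}M)^p=2d\nu.
\]
For every $\bu$, replacing $\bX$ by $\tilde\bX$ changes $\psi(\ip\bX\bu)$ by at most $\tau\mathbf 1(\tilde\bX\neq\bX)$. Applying Lemma \ref{lem:contraction} to $\tilde\bX$ therefore gives
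\[
\E\Delta_0\leq2M^p\tau^{1-p}+4\sqrt{\frac{2d\nu}n}.
\]
By the inequality of arithmetic and geometric means, $2\sqrt{\nu(d+t)/n}\leq M^p\tau^{1-p}+\tau(d+t)/n$. Substituting these bounds into \eqref{eq:delta0} proves the claim.

\section{Technical Lemmas}

The first lemma passes from directional moments to a moment of the norm.

\begin{lem}\label{lem:norm}
If $p>1$ and $\E|\ip\bX\bu|^p\leq M^p$ for all unit vectors $\bu$, then $\E\norm\bX^p\leq(\sqrt{2d}M)^p$.
\end{lem}
\begin{proof}
For $p\geq2$, apply the triangle inequality in $L^{p/2}$ to $\sum_j\ip\bX{\mathbf e_j}^2$. This gives $(\E\norm\bX^p)^{2/p}\leq dM^2$. For $p<2$, let $\bxi\sim\mathcal N(0,\mathbf I)$ be independent of $\bX$, with first coordinate $\xi_1$. Then
\[
\E\norm\bX^p\cdot\E|\xi_1|^p=\E|\ip\bX\bxi|^p\leq M^p\E\norm\bxi^p\leq M^pd^{p/2}.
\]
The claim follows from $\E|\xi_1|^p\geq(\E|\xi_1|)^p=(2/\pi)^{p/2}\geq2^{-p/2}$.
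\end{proof}

The last two lemmas are standard facts about empirical processes.

\begin{lem}\label{lem:contraction}
(Symmetrization and contraction, \cite{lt}) Let $\psi$ be $1$-Lipschitz with $\psi(0)=0$. Let $\bX,\bX_1,\ldots,\bX_n$ be i.i.d.\ with a finite second moment, and let $\sigma_1,\ldots,\sigma_n$ be independent uniform signs. Then
\[
\E\sup_{\norm\bu=1}\left|\frac1n\sum_{i=1}^n\psi(\ip{\bX_i}\bu)-\E\psi(\ip\bX\bu)\right|\leq4\E\norm{\frac1n\sum_{i=1}^n\sigma_i\bX_i}\leq4\sqrt{\frac{\E\norm\bX^2}n}.
\]
\end{lem}

\begin{lem}\label{lem:bousquet}
(Bousquet's inequality, \cite{bousquet}) Let $\mathcal F$ be a countable class of functions with $\E f(\bZ)=0$, $|f|\leq b$ and $\E[f(\bZ)^2]\leq\nu$. For i.i.d.\ samples, let $Y=\sup_{f\in\mathcal F}|\frac1n\sum_if(\bZ_i)|$. For every $t>0$, with probability at least $1-e^{-t}$,
\[
Y\leq\E Y+\sqrt{\frac{2t(\nu+2b\E Y)}n}+\frac{bt}{3n}\leq2\E Y+\sqrt{\frac{2\nu t}n}+\frac{4bt}{3n}.
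\]
\end{lem}

\end{document}
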